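# Convergence of Multi-Step Value Iteration in Nonzero-Sum Games: Short Proofs of a Corrected Theorem and Two Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Tanzanakis and Lygeros [1], which asserts that multi-step Value Iteration converges monotonically to a Nash equilibrium in weakly coupled nonlinear games. No proof at full strength exists, because the theorem is false as stated: each conclusion fails at arbitrarily weak coupling. We prove two corrected versions instead. The first assumes the inequality that weak coupling was meant to supply, and reduces the original induction to one chain of inequalities. The second recovers both conclusions from hypotheses on the problem data alone, chiefly analyticity, a stable drift and a strict initialization condition.

**Index Terms.** Approximate dynamic programming, modified policy iteration, Nash equilibrium, nonzero-sum games, weak coupling.

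## I. Introduction

Multi-step Value Iteration (VI) alternates a policy improvement with finitely many policy evaluation steps. With one decision maker, it is the modified policy iteration of Puterman and Shin [2]. Versions for nonlinear control appear in [3], [4]. Tanzanakis and Lygeros [1] extend the method to nonzero-sum games (NZSGs) under the name MSQVI. Their Theorem 2 states that monotone convergence survives if the players are weakly coupled.

Without weak coupling, such iterations are known to misbehave. VI can cycle in finite Markov games [5], and cycles have been observed numerically in linear-quadratic games [6]. For linear-quadratic differential games, [7] analyzes the local convergence and divergence of best-response iterations. We know of no earlier counterexample to, or correction of, [1, Thm. 2].

This paper makes three contributions.

1. We give a few-line proof of the conclusions of [1, Thm. 2] from the properties on which its original proof relies (Theorem 1).
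2. We prove both conclusions from weak coupling under additional hypotheses on the data, with no assumption on later iterates or on equilibria (Theorem 2).
3. We show that the original hypotheses imply neither conclusion (Theorem 3).

Section II states the problem. Sections III and IV present the positive results and the counterexamples, and Section V concludes. The two longer proofs are in the appendices.

**Notation.** Symbols without a player index denote tuples over all players. Inequalities are pointwise and componentwise. We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_\infty$ for its supremum over arguments and players, and $e_k$ for the coordinate vectors.

## II. Problem Statement

Let $z=(x,r)\in\mathcal X^2$ collect the state and the reference, where $\mathcal X\subset\mathbb R^n$. Let $a\in\mathcal U=\prod_{i=1}^N\mathcal U_i$ collect the actions, where $\mathcal U_i\subset\mathbb R^{m_i}$. The transition map $F:\mathcal X^2\times\mathcal U\to\mathcal X^2$ and the stage costs are

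$$F(z,a)=\Big(f(x)+\sum_j g_j(x)a_j,\ h(r)\Big),\tag{1}$$

$$l_i(z,a)=(x-r)^TS_{ii}(x-r)+\sum_j a_j^TR_{ij}a_j,\tag{2}$$

with positive definite weights. For a discount factor $\gamma\in(0,1]$ and a policy profile $\mu:\mathcal X^2\to\mathcal U$, define the order-preserving operator

$$(T_\mu W)(z)=l(z,\mu(z))+\gamma W\big(F(z,\mu(z))\big).\tag{3}$$

The cost of $\mu$ is $J^\mu=\lim_k T_\mu^k0$, and its Q-function is $Q^\mu=l+\gamma J^\mu\circ F$. The standing assumptions of [1] are the following.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal U_i$ are compact and contain $0$. The maps $f,g_j$ are $C^1$, $h$ is Lipschitz, and all of them vanish at $0$. The system is controllable on $\mathcal X$.

**Assumption 2.** $Q^\mu$ is $C^1$.

Since the origin is absorbing, we read controllability as the ability to steer every state to $0$. The class of profiles in Assumption 2 is not specified in [1]. Our counterexamples satisfy it for all $C^1$ profiles, which there include all profiles generated by the algorithm.

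A *solution* of the coupled Bellman equations is a pair $(Q^\star,\mu^\star)$, with $Q^\star$ bounded, such that $V^\star(z)=Q^\star(z,\mu^\star(z))$ satisfies

$$Q^\star=l+\gamma V^\star\circ F,\qquad V_i^\star(z)=\min_{u\in\mathcal U_i}Q_i^\star\big(z,u,\mu^\star_{-i}(z)\big).\tag{4}$$

For $\gamma<1$, such a $\mu^\star$ is a Nash equilibrium. Indeed, $V^\star=T_{\mu^\star}V^\star$, and $V_i^\star\le(T_\nu V^\star)_i$ whenever $\nu_{-i}=\mu^\star_{-i}$. Iterating gives $J_i^{\mu^\star}=V_i^\star\le J_i^\nu$.

MSQVI starts from a bounded $Q^0\ge0$ and a profile $\mu^{-1}$, and uses horizons $H_p\ge1$. Writing $T_p=T_{\mu^p}$, it computes for $p\ge0$

$$\mu_i^p(z)\in\operatorname*{argmin}_{u\in\mathcal U_i}Q_i^p\big(z,u,\mu^{p-1}_{-i}(z)\big),\tag{5}$$

$$V^p(z)=Q^p(z,\mu^p(z)),\qquad W^{p+1}=T_p^{H_p-1}V^p,\qquad Q^{p+1}=l+\gamma W^{p+1}\circ F.\tag{6}$$

These are [1, (15)–(16)] in operator form.

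**Claim** ([1, Thm. 2]). *Under Assumptions 1 and 2, suppose that*

$$Q^0\ge l+\gamma V^0\circ F,\tag{7}$$

*and that $\|g_j(x)\|$ and $\|R_{ij}R_{jj}^{-1}\|$ are sufficiently small for all $i\ne j$. Then*

$$Q^{p+1}\le l+\gamma V^p\circ F\le Q^p\quad\text{for all }p\ge0,\tag{8}$$

$$(Q^p,\mu^p)\ \text{converges pointwise to a solution of (4).}\tag{9}$$

## III. Convergence of Multi-Step VI for NZSGs

The proof in [1] uses weak coupling only to obtain its inequality (34). That inequality says that no player is harmed by the updates of the others:

$$V_i^{p+1}(z)\le Q_i^{p+1}\big(z,\mu_i^{p+1}(z),\mu_{-i}^p(z)\big)\quad\text{for all }i,\ z,\ p\ge0.\tag{10}$$

Given (10), the monotone-operator argument familiar from modified policy iteration [2] applies directly.

**Theorem 1.** *Let $\mathcal U$ be compact, and let (7) and (10) hold.*

1. *Then (8) holds, so $Q^p$ decreases to a limit $Q^\star$.*
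2. *Suppose that $Q^p$ and $Q^\star$ are continuous in $a$. For each $z$, let $\mu^\star(z)$ be any cluster point of $\mu^p(z)$. Then $(Q^\star,\mu^\star)$ solves (4). In particular, (9) holds if (4) has at most one solution.*

*Proof.* 1) Assume the right inequality of (8) at index $p$; for $p=0$ it is (7). Setting $a=\mu^p(z)$ gives $T_pV^p\le V^p$, so $T_p^kV^p$ is non-increasing in $k$. By (10), (5) and (6),

$$V_i^{p+1}(z)\le\min_u Q_i^{p+1}\big(z,u,\mu_{-i}^p(z)\big)\le(T_pW^{p+1})_i(z)\le W_i^{p+1}(z)\le V_i^p(z).\tag{11}$$

Apply $W\mapsto l+\gamma W\circ F$ to $V^{p+1}\le W^{p+1}\le V^p$. This gives the left inequality of (8) at $p$ and the right one at $p+1$.

2) By (11), $V^p$ decreases to some $V^\star\ge0$, and (8) gives $Q^\star=l+\gamma V^\star\circ F$. Fix $z$. By Dini's theorem, $Q^p(z,\cdot)\to Q^\star(z,\cdot)$ uniformly. Along a subsequence with $\mu^p(z)\to\mu^\star(z)$, the definition of $V^p$ and the first inequality of (11) yield

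$$Q_i^\star(z,\mu^\star(z))=V_i^\star(z)\le Q_i^\star\big(z,u,\mu^\star_{-i}(z)\big)\quad\text{for all }u.$$

Thus (4) holds. If its solution is unique, each sequence $\mu^p(z)$ has only one cluster point and therefore converges. ∎

*Remark 1.* Uniqueness is also invoked in [1], and continuity justifies a passage to the limit made there without comment. Condition (10) is automatic for $N=1$, but in general it does not follow from weak coupling. Identity [1, (35)] is derived for $g_j=0$ and then used for small nonzero $g_j$. Moreover, the left side of [1, (38)] tends to zero when the policies converge, while its right side need not.

We next give hypotheses under which weak coupling does suffice. For an open set $D\subset\mathbb C^n$, let $\mathcal A$ denote the bounded scalar- or vector-valued maps on $D\times\mathcal X$ that are holomorphic in $x$ and real for real $x$. No regularity in $r$ is required.

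**Assumption 3.** We have $\gamma<1$, the sets $\mathcal X,\mathcal U_i$ are compact, and $0\in\operatorname{int}\mathcal U_i$. There is a bounded connected open set $D\subset\mathbb C^n$ containing $\mathcal X$ such that:

- $f$ and $g_j$ extend to bounded holomorphic maps on $D$, real at real points, with $\overline{f(D)}\subset D$;
- $\mu^0$ and $V^0$ extend to elements of $\mathcal A$.

For example, both extension conditions hold if $f(x)=Ax$ is Schur stable and $g_j,\mu^0,V^0$ are polynomial. Take for $D$ a large ball of a norm in which $A$ is a contraction.

**Theorem 2.** *Let Assumption 3 hold, and put $\varepsilon=\max_j\sup_D\|g_j\|$.*

1. *For sufficiently small $\varepsilon$ and arbitrary horizons, (9) holds uniformly, with error $O(\gamma^p)$.*
2. *Fix $\delta>0$ and $\bar H\ge1$. For sufficiently small $\varepsilon$, (8) holds whenever $H_p\le\bar H$ for all $p$ and*

$$Q^0\ge l+\gamma V^0\circ F+\delta.\tag{12}$$

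*The thresholds do not depend on the maps $g_j$ or on the sequence $(H_p)$. They depend on the weights $R_{ij}$, $j\ne i$, only through an upper bound on their norms.*

*Proof.* See Appendix I. ∎

*Remark 2.* If $Q^0$ satisfies (7), adding the constant $\delta/(1-\gamma)$ gives (12) without changing any policy. Theorem 2 does not need $R_{ij}R_{jj}^{-1}$ to be small, and the existence of an equilibrium is part of its conclusion.

*Remark 3.* The improvement step differentiates the value function, so each iteration can lose a derivative. Cauchy's estimates compensate for this loss. Analyticity has been used for equilibrium problems in [8], [9], and contraction from relatively compact holomorphic images is classical [10]. The residual recursion in the proof is adapted from [11, Lemma 1]. No result of these papers is assumed.

## IV. Counterexamples

Fix any $\gamma,\rho\in(0,1)$ and $\eta\in(0,\frac14]$. Let $\mathcal X=[-1,1]^4$, $\mathcal U_i=[-1,1]$, $S_{ii}=I$, $R_{ii}=1$, and $R_{ij}=\rho$ for $j\neq i$. With subscripts on $x$ denoting coordinates, the dynamics are

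$$x^+=\Big(0,\ x_1,\ x_2\big(\alpha+\eta\textstyle\sum_ja_j\big),\ \psi(x_3)\Big),\qquad h(r)=-\tfrac14\|r\|^2e_4.\tag{13}$$

Thus $\|g_j(x)\|\le\eta$ and $\|R_{ij}R_{jj}^{-1}\|=\rho$ can be made arbitrarily small. We consider two instances.

- **Game A:** $N=2$, $\alpha=\frac12$, $\psi=0$.
- **Game B:** $N=3$, $\alpha=0$, $\psi(w)=|w|^{3/2}$.

Take any horizons $H_p\ge4$, any $c\ge8$, and

$$Q_i^0=c\Big(\Lambda(z)+\sum_j(a_j-x_2^2)^2\Big),\qquad\Lambda(z)=4x_1^2+3x_2^2+2x_3^2+x_4^2+2\|r\|^2.\tag{14}$$

This initialization is smooth, positive definite and as large as desired, as [1, Remark 1] recommends. It does not depend on $\eta$ or $\rho$.

**Theorem 3.** *For all these parameter values, both games satisfy Assumption 1, Assumption 2 for every $C^1$ profile, and (7). The minimizers in (5) are unique and $C^1$. Nevertheless:*

1. *In Game A, the inequality $Q^{p+1}\le Q^p$ fails for infinitely many $p$.*
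2. *In Game B, (4) has exactly one solution $(Q^\star,\mu^\star)$, but $\mu^p$ does not converge pointwise and $Q^p$ does not converge pointwise to $Q^\star$.*

*Proof.* See Appendix II. ∎

The mechanism is the overshoot of simultaneous best responses, known from Cournot oligopoly [12]. In Game B, the unbounded curvature of $\psi$ sustains it at every positive input gain.

*Remark 4.* Game A satisfies Assumption 3 on the polydisc with radii $(2,3,2,2)$, so (12) cannot be weakened to (7) in Theorem 2. Game B shows that analyticity cannot be weakened to $C^1$ regularity, even if every state reaches $0$ in four steps.

## V. Conclusion

Theorem 2 of [1] is false as stated. Its conclusions follow in a few lines from (10), continuity and uniqueness. They also follow from weak coupling for analytic discounted games with stable drift, strict initialization and bounded horizons. Our weak-coupling result does not cover $\gamma=1$ or unstable drifts, and we leave these cases open.

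## Appendix I: Proof of Theorem 2

Throughout, $\varepsilon$ is sufficiently small, and $C$ denotes constants independent of $p$, the $g_j$ and the horizons.

**1) Holomorphic estimates.** Let $K\subset D$ be a compact neighbourhood of $\overline{f(D)}$. Write $\operatorname{osc}_E\varphi=\sup_{x,x'\in E}|\varphi(x)-\varphi(x')|$. There is $\theta\in(0,1)$ such that

$$\operatorname{osc}_K\varphi\le\theta\operatorname{osc}_D\varphi$$

for all bounded holomorphic $\varphi$ on $D$. Otherwise, after normalization, there would be functions $|\varphi_k|\le1$, each with a zero in $K$, with $\max_K|\varphi_k|\to1$. By Montel's theorem, a subsequence converges locally uniformly. Its limit has a zero and attains modulus $1$ in $D$, contradicting the maximum principle.

For a tuple $W\in\mathcal A$, put $[W]=\max_i\sup_r\operatorname{osc}_DW_i(\cdot,r)$. By Cauchy's estimates, the first and second $x$-derivatives of $W$ on $K$ are bounded by $C[W]$.

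Let $\mathcal B_i\subset\mathbb C^{m_i}$ be a closed ball about $0$ containing $\mathcal U_i$ and the range of the extended $\mu_i^0$. Put $\mathcal B=\prod_i\mathcal B_i$. For small $\varepsilon$, we have $f(x)+\sum_jg_j(x)a_j\in K$ on $D\times\mathcal B$. Extend $l$ as a polynomial. For every $\mathcal B$-valued $\mu\in\mathcal A$, the operator $T_\mu$ and its linear part $P_\mu W=\gamma W(F(\cdot,\mu(\cdot)))$ then preserve $\mathcal A$, and

$$[P_\mu W]\le\gamma\theta[W],\qquad[T_\mu W]\le C+\theta[W].\tag{15}$$

Fix $M\ge\max\{[V^0],C/(1-\theta)\}$. Every such $T_\mu$ preserves the bound $[W]\le M$. In particular, $[W^1]\le M$.

**2) Policy improvement.** Let $p\ge1$. Suppose that $W^p,\mu^{p-1}\in\mathcal A$, that $[W^p]\le M$, and that $\mu^{p-1}$ is $\mathcal B$-valued. The stationarity condition for (5) is

$$u=-\tfrac\gamma2R_{ii}^{-1}g_i(x)^T(\nabla_xW_i^p)\big(F(z,u,\mu_{-i}^{p-1}(z))\big).\tag{16}$$

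By Step 1, the right side has norm at most $C\varepsilon$. It is $C\varepsilon$-Lipschitz in $u\in\mathcal B_i$, in $\mu^{p-1}$, and in $W^p$ with respect to $[\cdot]$. Banach's fixed point theorem, applied to the $\mathcal B_i$-valued maps in $\mathcal A$, gives a solution of norm at most $C\varepsilon$.

For $z\in\mathcal X^2$, this solution is real and lies in $\mathcal U_i$. The objective in (5) has Hessian $2R_{ii}+O(\varepsilon^2)\succ0$ on the convex set $\mathcal B_i\cap\mathbb R^{m_i}$, so the solution is the unique minimizer $\mu_i^p(z)$.

Since $V^p=T_pW^p$, we have $W^{p+1}=T_p^{H_p}W^p$, and the hypotheses of this step hold at $p+1$. By induction they hold for all $p\ge1$. Take suprema over $D\times\mathcal X$ and put $\Delta_p=\|\mu^p-\mu^{p-1}\|_\infty$. The size bound and subtraction of consecutive instances of (16) give

$$\|\mu^p\|_\infty\le C\varepsilon,\qquad\Delta_{p+1}\le C\varepsilon\big([W^{p+1}-W^p]+\Delta_p\big).\tag{17}$$

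**3) Convergence.** For $p\ge1$, write $P_p=P_{\mu^p}$ and set

$$d_p=W^p-T_pW^p,\qquad E_p=T_pW^{p+1}-T_{p+1}W^{p+1},\qquad s_p=[d_p]+\Delta_p.$$

Since $T_p$ is affine,

$$W^p-W^{p+1}=\sum_{k=0}^{H_p-1}P_p^kd_p,\qquad d_{p+1}=P_p^{H_p}d_p+E_p.\tag{18}$$

The first identity and (15) give $[W^{p+1}-W^p]\le[d_p]/(1-\theta)$. Step 1 gives $\|E_p\|_\infty\le C\Delta_{p+1}$. Hence (17) and the second identity yield

$$\Delta_{p+1}+\|E_p\|_\infty\le C\varepsilon s_p,\qquad s_{p+1}\le(\theta\gamma^{H_p}+C\varepsilon)s_p.\tag{19}$$

Also $s_1\le C$. For small $\varepsilon$, it follows that $s_p=O(\lambda^p)$ with $\lambda<\gamma$. Then $\|d_{p+1}\|_\infty\le\gamma\|d_p\|_\infty+C\varepsilon s_p$ gives $\|d_p\|_\infty=O(\gamma^p)$, and (18) gives $\|W^{p+1}-W^p\|_\infty=O(\gamma^p)$.

Thus $W^p$ and $\mu^p$ converge uniformly, with error $O(\gamma^p)$, to limits $V^\star,\mu^\star\in\mathcal A$. Since $d_p\to0$, we have $V^\star=T_{\mu^\star}V^\star$. Passing to the limit in (5) and (6) proves (4) with $Q^\star=l+\gamma V^\star\circ F$.

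**4) Monotonicity.** Assume (12) and $H_p\le\bar H$. Let $b_p$ be the infimum of the components of $d_p$ over $\mathcal X^2$. We show by induction that

$$b_p\ge\sqrt\varepsilon\,s_p\qquad(p\ge1).\tag{20}$$

On $\mathcal X^2$, (12) gives $V^0-T_0V^0\ge\delta$. Therefore

$$W^1-T_0W^1=P_{\mu^0}^{H_0-1}(V^0-T_0V^0)\ge\gamma^{\bar H}\delta.$$

We also have $T_0W^1-T_1W^1\ge-C\varepsilon$. Indeed, the continuation terms differ by $O(\varepsilon)$, and (17) gives $l(z,\mu^0(z))\ge l(z,0)\ge l(z,\mu^1(z))-C\varepsilon$. Hence $b_1\ge\gamma^{\bar H}\delta-C\varepsilon\ge\sqrt\varepsilon\,s_1$ for small $\varepsilon$.

If (20) holds at $p$, then (18) and (19) give

$$b_{p+1}\ge\gamma^{H_p}b_p-C\varepsilon s_p\ge\sqrt\varepsilon\,\big(\gamma^{H_p}-C\sqrt\varepsilon\big)s_p\ge\sqrt\varepsilon\,s_{p+1},$$

provided $C(\sqrt\varepsilon+\varepsilon)\le(1-\theta)\gamma^{\bar H}$. This proves (20).

Consequently $T_pW^p\le W^p$ on $\mathcal X^2$, so $W^{p+1}\le V^p\le W^p$. Applying $W\mapsto l+\gamma W\circ F$ gives (8) for $p\ge1$. For $p=0$, use $W^1\le V^0$ and (12). ∎

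## Appendix II: Proof of Theorem 3

**1) The hypotheses.** In both games, $|x_3^+|\le|x_2|$, $|x_4^+|\le|x_3|$ and $\|h(r)\|\le\|r\|/2\le1$. So $\mathcal X^2$ is invariant. The maps are $C^1$ and vanish at $0$, and $x$ reaches $0$ in four steps under any actions. Thus Assumption 1 holds.

For a $C^1$ profile $\mu$, the discounted series defining $Q^\mu$ can be differentiated termwise, because $x=0$ from step four on and $\|Dh\|\le1$. This gives Assumption 2.

By (14), $\mu_i^0=x_2^2$ and $V^0=c\Lambda$. Condition (7) follows from

$$\Lambda-\Lambda\circ F\ge\|z\|^2,\qquad l_i\le8\|z\|^2+2\sum_j(a_j-x_2^2)^2.$$

**2) Reduction to a scalar recursion.** The actions do not influence $x_1$, $x_2$ or $r$. Suppose that $\mu$ depends only on $(x_2,r)$. The initial action then affects the trajectory only through $x_3$ at step one and $x_4$ at step two. Write $y=x_2$ and $\kappa=\|r\|^4/64\le\frac14$. Up to terms independent of $a_i$,

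$$Q_i^\mu(z,a)=a_i^2+\gamma w^2+\gamma^2(\psi(w)+\kappa)^2,\qquad w=y\Big(\alpha+\eta\sum_ja_j\Big).\tag{21}$$

This expression is strictly convex in $a_i$. Since $H_p\ge4$,

$$Q^{p+1}=Q^{\mu^p}+\omega_p(r),\qquad\omega_p(r)=\gamma^{H_p}(V^p-J^{\mu^p})\big(0,h^{H_p}(r)\big).\tag{22}$$

By induction, all players therefore use the same policy $t_p(y,r)$. Here $t_0=y^2$, and $t_{p+1}$ is the unique minimizer of (21) when the other players use $t_p$.

All these policies vanish at $y=0$, so $J^{\mu^p}(0,\cdot)$ does not depend on $p$. Hence $\omega_p=\gamma^{H_p}\omega_{p-1}\circ h^{H_p}$ for $p\ge1$. Since $\omega_0$ is bounded and $\omega_0(0)=0$, we obtain $\omega_p\to0$ and $\omega_p(0)=0$.

**3) Game A.** Minimizing (21) gives the smooth policies

$$t_{p+1}=-\frac{\gamma\eta y^2\,(\frac12+\eta t_p)}{1+\gamma\eta^2y^2}\in(-1,1).$$

At $y=1$, this recursion has the solution

$$t_p=t^\star+(-\beta)^p(1-t^\star),\qquad t^\star=-\frac{\gamma\eta}{2+4\gamma\eta^2},\qquad\beta=\frac{\gamma\eta^2}{1+\gamma\eta^2}.$$

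The successor of $(e_1,0)$ is $(e_2,0)$, so (22) gives

$$Q_i^{p+1}\big((e_1,0),0\big)=1+\gamma\phi(t_p),\qquad\phi(t)=1+(1+\rho)t^2+\gamma\big(\tfrac12+2\eta t\big)^2.$$

From $t^\star=-\gamma\eta(\frac12+2\eta t^\star)$ we get $\phi'(t^\star)=2(\rho-1)t^\star>0$. For odd $p$ we have $t_p<t^\star<t_{p+1}$, and $t_p\to t^\star$. Hence $Q_i^{p+2}>Q_i^{p+1}$ at $((e_1,0),0)$ for all large odd $p$.

**4) Game B: the policies.** Put $\xi=\eta|y|$ and

$$q(v)=\gamma\xi^2v+\tfrac32\gamma^2\operatorname{sgn}(v)\big(\xi^3v^2+\kappa\xi^{3/2}|v|^{1/2}\big).$$

Half the derivative of (21) in $a_i$ equals $a_i+q(\sum_ja_j)$. Since $|q|<1$ on $[-3,3]$, all best responses are interior. Therefore

$$t_{p+1}+q(t_{p+1}+2t_p)=0.\tag{23}$$

Equivalently, $t_{p+1}=-G(t_p)$, where $G(t)=q(v)$ and $v$ is determined by $v+q(v)=2t$. For $y\ne0$, both $q$ and $G$ are odd and strictly increasing, so $t_p\ne0$ and $v\neq0$ at every iteration.

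The implicit function theorem now makes each $t_p$ smooth on $\{y\ne0\}$. Equation (23) and its derivative give, uniformly in $r$,

$$t_{p+1}=O(|y|^{3/2}),\qquad\|\nabla t_{p+1}\|\le2\|\nabla t_p\|+O(|y|^{1/2}).$$

By induction from $t_0=y^2$, each $t_p$ is $C^1$, with zero gradient at $y=0$.

**5) Game B: the equilibrium.** By (21), the zero profile and its Q-function solve (4). Conversely, any solution has $Q^\star=Q^{\mu^\star}$, because it is bounded and $\gamma<1$. Where $x_2=0$, the actions do not affect the successor, so $\mu^\star=0$.

Suppose that $\mu^\star$ vanishes at all states reachable from $z$ in one or more steps. Then (21) holds at $z$, so $v=\sum_j\mu_j^\star(z)$ satisfies $v+3q(v)=0$. This forces $v=0$ and $\mu_i^\star(z)=-q(0)=0$. Apply this first to the states with $x_1=0$, and then to all states. We conclude that $\mu^\star=0$.

**6) Game B: divergence.** Fix $r\ne0$ and evaluate the policies at $(e_2,h(r))$, where $y=1$ and $\kappa>0$. As $v\downarrow0$, we have $q(v)/v\to\infty$, and so

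$$\frac{G(t)}t=\frac{2q(v)}{v+q(v)}\to2\qquad(t\downarrow0).$$

Choose $\tau\in(0,1]$ with $G(\tau)\ge\tau$. Since $t_0=1$ and $G$ is odd and increasing, the numbers $t_p$ alternate in sign and satisfy $|t_p|\ge\tau$. Thus $\mu^p$ does not converge.

Finally, $(e_2,h(r))$ is the successor of $(e_1,r)$, and each term of (21) is smallest at $a=0$. By (22),

$$\liminf_{p\to\infty}\,(Q_i^{p+1}-Q_i^\star)\big((e_1,r),0\big)\ge\gamma\tau^2>0.\qquad∎$$
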